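\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ttr}{t_{\rm tr}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\act}{\mathsf{a}}
\newcommand{\wait}{\mathsf{w}}
\newcommand{\cnt}{\mathsf{c}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Memory Versus Mixing in CSMA Networks\\on Complete Partite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the standard model of a saturated CSMA network on a complete partite interference graph, high throughput comes with very slow transitions between the components. We determine how much of this slowness can be removed by giving the nodes memory. Each node may run any continuous-time Markov process with at most $M$ states, its timers included. Packet durations are exponential, and the nodes of a component cannot observe each other while they hold the medium.

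Fix a graph with $K\ge2$ components, the largest of size $L\ge2$, and require every node to receive throughput at least $(1-\eps)/K$, where $\eps\le1/4$. For $M\ge6$, we prove that the smallest achievable transition time and mixing time are both of order
\[
\frac1\eps\,\max\Big\{1,\frac{1}{\eps\sqrt M}\Big\}^{L-2},
\]
up to factors that depend only on $K$ and $L$. Hence no protocol in this class with bounded memory improves the exponent $L-1$ of standard CSMA. For $L\ge3$, order $\eps^{-2}$ states are necessary and sufficient to reach the best possible order $1/\eps$.
\end{abstract}

\section{Introduction and motivation}
\label{sec1}

A wireless network with carrier sensing is commonly described by an interference graph, in which neighboring nodes cannot be active together. In the standard CSMA model~\cite{BKMS87}, an inactive node with no active neighbor starts a transmission at rate~$\nu$, and transmissions last an exponential time with mean one. We study complete $K$-partite graphs, where the nodes form $K$ \emph{components} and two nodes interfere exactly when their components differ. The largest throughput that can be given to all nodes is then $1/K$.

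Zocca, Borst and van Leeuwaarden~\cite{ZBL12} determined the transition and mixing times of this model as $\nu\to\infty$. When all components have size $L\ge2$, both are of order $\nu^{L-1}$. The relative throughput loss $\eps$ is of order $1/\nu$, so nodes starve for periods of order $\eps^{-(L-1)}$. Component-dependent rates were analyzed in~\cite{ZBL14}. Bouman, Borst and van Leeuwaarden~\cite{BBL13} showed that no choice of fixed node-dependent rates avoids the order $\eps^{-(L-1)}$, where $L$ is now the size of the largest component.

These results concern nodes that remember only whether they are active, and they rest on the product form of the stationary distribution. Yet the cause of the slowness suggests that memory should help. A component gives up the medium only when all its nodes pause at once, and nodes with timers could try to pause at the same moment.

Several schemes do exploit time or history, such as periodic unlocking~\cite{LM11} and delayed CSMA~\cite{KLE13}, which use a common period or common time slots. Closest to our setting, Simatos, Bouman and Borst~\cite{SBB13} studied a slotted queue-based scheme on a complete bipartite graph. They found a \emph{lingering effect}, in which square-root fluctuations between the release times of the nodes waste capacity. That work analyzes one family of rules. The impossibility results of Shah, Tse and Tsitsiklis~\cite{STT11} cover general algorithms, but they are complexity-theoretic and do not concern a fixed graph.

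In this paper we optimize over all protocols with $M$ states per node, in the asynchronous Markovian model of Section~\ref{sec2}. Throughout, $K\ge2$, $L\ge2$ and $0<\eps\le1/4$, and every node must receive throughput at least $(1-\eps)/K$. Put
\begin{equation}
\label{Lambda}
\Lambda=\Lambda(\eps,M):=\frac1\eps\,\max\Big\{1,\frac1{\eps\sqrt M}\Big\}^{L-2}.
\end{equation}
Our results, with constants depending only on $K$ and $L$, are the following.

(i) Under every such protocol, reversible or not, the largest component typically keeps the medium for a time $\Omega(\Lambda)$. For bounded $M$, the exponent $L-1$ of~\cite{ZBL12,BBL13} therefore cannot be improved.

(ii) For $M\ge6$ we construct a protocol with transition time $O(\Lambda)$, in which a node senses only whether the medium is busy.

(iii) For $M\ge6$ the optimal mixing time is $\Theta(\Lambda)$ as well. Accurate timers tend to make a network nearly periodic. Our protocol avoids this by using the length of an idle period as a shared random number.

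Thus, with $M$ of order $\eps^{-\beta}$ and $0\le\beta\le2$, the optimal exponent of $1/\eps$ is $L-1-\beta(L-2)/2$. Further memory does not improve the order, and for $L=2$ no amount of memory does.

Section~\ref{sec2} defines the protocols and states an auxiliary estimate, which is proved in the appendix. Sections~\ref{sec3} and~\ref{sec4} contain the lower and the upper bound on transition times. Mixing times are treated in Section~\ref{sec5}, and Section~\ref{sec6} discusses extensions.

\section{Model description and preliminary results}
\label{sec2}

Let the components $\C_1,\dots,\C_K$ have sizes $L=L_1\ge\dots\ge L_K\ge1$. All nodes always have packets to send. We write $c$ and $C$ for positive constants that depend only on $K$ and $L$ and may change from line to line.

\subsection{Protocols with finite memory}

An \emph{$M$-state protocol} gives each node $v$ a set $S_v$ of at most $M$ states, each labeled active or inactive, and a generator $Q_v$ on $S_v$. The joint state $(X_t)_{t\ge0}$ is an irreducible Markov process on a subset of $\prod_vS_v$ with three properties.

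(P1) Two neighbors are never active together.

(P2) Suppose that some node of $\C_k$ is active. Then the nodes $v\in\C_k$ evolve as independent Markov processes with generators $Q_v$, up to and including the first time at which all of them are inactive.

(P3) Under $Q_v$, the total rate from any active state to the inactive states is at most one.

Property (P2) holds whenever a node hears only its neighbors, since these are all silent while its own component transmits. Property (P3) says that a node can stop only at the end of a packet, although it may send packets back to back. All other rates are unrestricted and may be tuned to the graph and to~$\eps$. We make no assumption on how blocked nodes update their states, or on what they overhear.

Standard CSMA has $M=2$. Phase-type back-off times, finitely many back-off stages and packet counters are covered by larger~$M$. Note that $M$ accounts for all timekeeping: exact clocks and common time slots lie outside the model.

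Let $\pi$ be the stationary distribution. The protocol is \emph{$\eps$-efficient} if every node is active with $\pi$-probability at least $(1-\eps)/K$. With $T_k$ the first time at which all nodes of $\C_k$ are active, the \emph{transition time} and the \emph{mixing time} are
\begin{align*}
\ttr&:=\max_{x,k}\E_xT_k,\\
\tmix&:=\inf\big\{t:\max_x\|\PP_x\{X_t\in\cdot\}-\pi\|_{\rm TV}\le\tfrac14\big\}.
\end{align*}

\subsection{Accuracy of a finite-state timer}

We need to know how sharply a node can concentrate its pauses around a chosen time. A \emph{subgenerator} is a square matrix with nonnegative off-diagonal entries and nonpositive row sums.

\begin{lem}
\label{peak}
There is an absolute constant $C_0\ge1$ such that, for every subgenerator $Q$ on at most $M$ states, all states $x,y$ and all $t>0$,
\[
e^{tQ}(x,y)\le\frac{C_0\sqrt M}{t}\int_0^\infty e^{sQ}(x,y)\,ds .
\]
\end{lem}

The factor $\sqrt M$ is familiar from the theorem of Aldous and Shepp~\cite{AS87} that the Erlang distribution is the least variable phase-type distribution. A variance bound, however, does not exclude tall narrow peaks. Norris, Peres and Zhai~\cite{NPZ14} proved pointwise bounds for hitting times in discrete time, of order $M/t$ in general and $\sqrt M/t$ for reversible chains. We need the square root in continuous time without reversibility, and so the appendix gives a full proof.

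\section{Arbitrary protocols}
\label{sec3}

Let $B$ be the set of joint states in which some node of the largest component $\C_1$ is active. The \emph{escape time} is $\tau:=\inf\{t\ge0:X_t\notin B\}$.

\begin{thm}
\label{thm:lower}
Let $M\ge2$ and $0<\eps\le1/4$. Every $\eps$-efficient $M$-state protocol satisfies
\[
\PP_\pi\{\tau>c\Lambda\mid X_0\in B\}\ge\tfrac9{10}.
\]
In particular, $\ttr\ge\frac9{10}c\Lambda$.
\end{thm}

In network terms, an observer who arrives in equilibrium and finds $\C_1$ transmitting will most likely see all other nodes starve for a further time of order at least~$\Lambda$.

The proof compares the escape time with the transmission time wasted before the escape. Let $Y_t$ be the number of inactive nodes of $\C_1$ if $X_t\in B$, and $Y_t=0$ otherwise. Put $A:=\int_0^\tau Y_s\,ds$.

\begin{prop}
\label{prop:escape}
For every $M$-state protocol, every $x\in B$ and all $a,t>0$,
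\[
\PP_x\{t\le\tau<\infty,\ A\le a\}\le eLa\min\Big\{1,\frac{C_0\sqrt M a}{t}\Big\}^{L-2}.
\]
\end{prop}

\begin{IEEEproof}
By (P2), we may compute the law of $(\tau,A)$ from independent processes $\xi^v$, $v\in\C_1$, that have generators $Q_v$, start in $x_v$ and run forever. Let $A^v_s$ be the time that $\xi^v$ spends inactive during $[0,s]$, and define
\[
p_v(s):=\E\big[e^{-A^v_s/a};\ \xi^v_s\text{ is inactive}\big].
\]
Then
\begin{equation}
\label{budget}
\int_0^\infty p_v(s)\,ds=\E\int_0^\infty e^{-A^v_s/a}\,dA^v_s\le a .
\end{equation}
Let $Q'_v$ be $Q_v$ with killing at rate $1/a$ in the inactive states. Then $p_v(s)$ is the sum of $e^{sQ_v'}(x_v,y)$ over the inactive states~$y$. Lemma~\ref{peak} and~\eqref{budget} give
\begin{equation}
\label{height}
p_v(s)\le\min\{1,C_0\sqrt M a/t\},\qquad s\ge t.
\end{equation}

At time $\tau$ one node becomes inactive while all the others already are. Count all jumps of this kind at times $s\ge t$, each with weight $\exp(-\sum_wA^w_s/a)$. By (P3) and independence,
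\[
\E_x\big[e^{-A/a};\,t\le\tau<\infty\big]\le\sum_{v\in\C_1}\int_t^\infty\prod_{w\in\C_1\setminus\{v\}}p_w(s)\,ds .
\]
Bound $L-2$ factors by~\eqref{height} and integrate the remaining one by~\eqref{budget}. The claim follows since $e^{-A/a}\ge1/e$ when $A\le a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Each component is active with probability at least $(1-\eps)/K$, and these events are disjoint. Hence
\begin{equation}
\label{piB}
\frac3{4K}\le\pi(B)\le1-\frac{(K-1)(1-\eps)}K\le\frac58 ,
\end{equation}
and therefore
\[
\E_\pi Y_0\le L\Big(\pi(B)-\frac{1-\eps}K\Big)\le L\eps .
\]
The maximal ergodic inequality~\cite{Krengel} states that a nonnegative stationary process satisfies
\[
\PP\Big\{\sup_{u>0}\frac1u\int_0^uY_s\,ds>b\Big\}\le\frac{\E Y_0}{b},\qquad b>0.
\]
Take $b=40KL\eps$. Then $A\le b\tau$, except on an event of probability at most $1/(40K)$.

Fix $t>0$ and put $t_j=2^{-j}t$. If $t_{j+1}<\tau\le t_j$ and $A\le b\tau$, then $A\le bt_j$. Proposition~\ref{prop:escape} yields
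\begin{align*}
&\PP_\pi\{X_0\in B,\ \tau\le t\}\\
&\quad\le\frac1{40K}+\sum_{j\ge0}eLb\,t_j\min\{1,2C_0\sqrt M\,b\}^{L-2}\\
&\quad\le\frac1{40K}+\frac{Ct}{\Lambda}.
\end{align*}
For $t=c\Lambda$ with $c$ small, this is at most $3/(40K)\le\pi(B)/10$. The bound on $\ttr$ follows because $T_2\ge\tau$.
\end{IEEEproof}

\section{An order-optimal protocol}
\label{sec4}

We now show that the order in Theorem~\ref{thm:lower} is attained.

\begin{thm}
\label{thm:upper}
Let $M\ge6$ and $0<\eps\le1/4$. There is an $\eps$-efficient $M$-state protocol with $\ttr\le C\Lambda$, in which each node observes only whether it has an active neighbor.
\end{thm}

The idea is as follows. Each node first transmits without pause for a time of order $s$, measured by a timer with up to $m$ phases. It then switches to standard CSMA with an activation rate of order~$\nu$. The timers of a component expire within about $s/\sqrt m$ of each other. If the nodes simply stopped, this time would be lost, as in the lingering effect of~\cite{SBB13}. Under standard CSMA only a fraction of order $1/\nu$ of it is lost. The subsequent escape takes time $O(\nu^{L-1})$ and wastes $O(\nu^{L-2})$. Keeping both losses below $\eps s$ leads to~\eqref{Lambda}. The next three subsections make this precise.

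\subsection{Description}

Let $m=\lfloor M/3\rfloor-1$, so that $m\ge\max\{1,M/8\}$. The parameters $\nu\ge1$ and $s_1,\dots,s_K>0$ are chosen later. Each node has \emph{counting} states $\cnt_j$, \emph{waiting} states $\wait_j$ and \emph{active} states $\act_j$, for $0\le j\le m$. Only the states $\act_j$ are active. While it has no active neighbor, a node of $\C_k$ moves as follows:
\[
\begin{array}{lll}
\cnt_j\to\cnt_{j+1}&\text{at rate }mL\nu,&j<m,\\
\wait_j\to\act_j&\text{at rate }r_k:=L\nu/L_k,\quad&j\ge0,\\
\act_j\to\act_{j-1}&\text{at rate }m/s_k,&j\ge1,\\
\act_0\to\wait_0&\text{at rate }1.&
\end{array}
\]
At the instant at which it becomes blocked, a node jumps from $\cnt_j$ to $\wait_j$, or from $\wait_j$ to $\cnt_0$. It then keeps its state until it is unblocked. Properties (P1)--(P3) clearly hold.

Let $o_k$ be the joint state in which the nodes of $\C_k$ are in $\act_0$ and all other nodes are in $\cnt_0$. We take as state space the states reachable from $o_1$. Irreducibility is verified below.

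Call the most recently active component the \emph{owner}. A \emph{turn} is a maximal period with the same owner, and a \emph{gap} is a maximal period in which no node is active. By induction over the jumps, the nodes of the owner are never counting, and the other nodes are either all counting or all waiting. Consequently two kinds of gaps alternate.

$\bullet$ In a \emph{counting gap} only the owner can activate, which it does at total rate $L\nu$. Every other node $v$ starts the gap in $\cnt_0$ and leaves it in $\wait_{N_v}$, where
\begin{equation}
\label{counts}
N_v=\min\{m,\Pi_v(mJ)\}.
\end{equation}
Here $J$ is exponential with mean one, and the $\Pi_v$ are unit-rate Poisson processes, all independent.

$\bullet$ In a \emph{contention gap} all nodes are waiting, and every component activates at total rate $L\nu$. The winning component is uniformly distributed, independently of the past and of the length of the gap. All nodes outside it jump to $\cnt_0$.

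Thus the next owner is uniform among the $K-1$ other components. It starts its turn with counters distributed as in~\eqref{counts} and with a uniformly chosen first active node, whatever the initial state of the previous turn was.

\subsection{Analysis of a turn}

During a turn of $\C_k$ its nodes are never blocked and evolve independently. Extend their trajectories beyond the end of the turn as if they remained unblocked. Measuring time from the start of the turn, define for $v\in\C_k$:

$\bullet$ $W_v$: the time until $v$ first activates, which is zero for the first node and exponential with rate $r_k\ge\nu$ for the others;

$\bullet$ $H_v$: the time that $v$ then needs to reach $\act_0$, a sum of $N_v$ exponential variables with mean $s_k/m$;

$\bullet$ $U_v:=W_v+H_v$ and $U:=\max_{v\in\C_k}U_v$;

$\bullet$ $\Delta_k$: the duration of the turn;

$\bullet$ $I_v$: the time for which $v$ is inactive during the turn.

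\begin{lem}
\label{turn}
There is a constant $C_1=C_1(K,L)\ge1$ such that
\begin{gather}
s_k/e\le\E\Delta_k\le C_1(s_k+\nu^{L-1}),\label{length}\\
\E I_v\le C_1\Big(\nu^{L-2}+\frac{s_k}{\nu\sqrt m}\Big).\label{waste}
\end{gather}
The upper bound in~\eqref{length} also holds for the expected remaining duration of a turn of $\C_k$, from any state.
\end{lem}

\begin{IEEEproof}
We have $\PP\{N_v=m\}=(m/(m+1))^m\ge1/e$, so that $s_k/e\le\E H_v\le s_k$. The first node $v$ is active throughout $[0,H_v]$, which gives the lower bound in~\eqref{length}.

From time $U$ on, all nodes of $\C_k$ are in $\{\act_0,\wait_0\}$. As in~\cite{ZBL12}, the number of active nodes is then a birth-and-death process. Its mean passage time from $l$ to $l-1$ is
\[
\frac1l\sum_{n=l}^{L_k}\binom{L_k}{n}\binom{L_k}{l}^{-1}r_k^{\,n-l}\le C\nu^{L-1}.
\]
Gaps have mean length at most one, and every second gap ends the turn with probability at least $1/2$. Therefore
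\begin{equation}
\label{tail}
\E(\Delta_k-U)^+\le C\nu^{L-1}.
\end{equation}
Together with $\E U\le L(1+s_k)$, this proves the upper bound in~\eqref{length}. Neither estimate depends on the starting state.

Given $J$, the variables $H_v$ are independent and identically distributed. Also $\Var(N_v\mid J)\le mJ$, since truncation does not increase the variance. For $v\ne w$ it follows that
\[
\E(H_v-H_w)^2=\frac{2s_k^2}{m^2}\big(\E N_v+\E\Var(N_v\mid J)\big)\le\frac{4s_k^2}{m}.
\]
Hence $\E(U-U_v)\le L(1+2s_k/\sqrt m)$, and by~\eqref{tail},
\[
\E(\Delta_k-U_v)^+\le C(\nu^{L-1}+s_k/\sqrt m).
\]
During $(U_v,\Delta_k]$, each jump $\wait_0\to\act_0$ of $v$ is preceded by a jump $\act_0\to\wait_0$. These jumps have rates $r_k$ and $1$. Comparing their expected numbers shows that the expected time in $\wait_0$ during this interval is at most $\E(\Delta_k-U_v)^+/r_k$. Adding $\E W_v\le1$ gives~\eqref{waste}.
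\end{IEEEproof}

\begin{lem}
\label{visit}
Condition on the initial state of a turn of $\C_k$ and on all $W_v$ and $H_v$. If $\max_vW_v\le1$, then with probability at least $2^{-L}/e$ no gap occurs before time $U$ and the state at time $U$ is~$o_k$.
\end{lem}

\begin{IEEEproof}
With probability $1/e$, the first node's first stay in $\act_0$ lasts at least one time unit. That node is then active on $[0,1]$. A node $v$ with $U_v=U$ is active on $[W_v,U]$. So there is no gap before $U$, and the nodes outside $\C_k$ remain in $\cnt_0$. A node started in $\act_0$ is in $\act_0$ at any given later time with probability at least $r_k/(1+r_k)\ge1/2$. By memorylessness this remains true for the first node under the extra condition, and the nodes are independent.
\end{IEEEproof}

\subsection{Choice of the parameters}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
\nu:=\max\Big\{1,\frac{2eC_1}{\eps\sqrt m}\Big\},\qquad D:=\frac{16C_1^2\,\nu^{L-2}}{\eps}.
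\]
Then $D\le C\Lambda$. Since $\nu\le2eC_1/\eps$, we also have $C_1\nu^{L-1}\le D/2$.

The mean $\E\Delta_k$ does not depend on $s_l$ for $l\ne k$. It is continuous in $s_k$, being the mean absorption time of a finite Markov process. By~\eqref{length} we can therefore choose
\begin{equation}
\label{sk}
s_k\in[D/(2C_1),\,eD]\quad\text{with}\quad\E\Delta_k=D.
\end{equation}
With these choices, each of the two terms in~\eqref{waste} is at most $\eps D/2$.

By Lemma~\ref{visit}, each new turn of $\C_k$ visits $o_k$ with probability at least $4^{-L}/e$, whatever its initial state. Given the past, one of the next two turns belongs to $\C_k$ with probability at least $1/(K-1)$, and each turn has expected duration at most $CD$. Hence
\begin{equation}
\label{hit}
\E_x[\text{time to reach }o_k]\le CD\quad\text{for all }x\text{ and }k.
\end{equation}
This proves irreducibility and $\ttr\le C\Lambda$.

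Finally, the initial states of successive turns form a Markov chain, and in its equilibrium the owner is uniform. By the ergodic theorem, the throughput of $v$ equals $(D-\E I_v)/(KD)\ge(1-\eps)/K$.
\end{IEEEproof}

\section{Mixing times}
\label{sec5}

Short transition times do not by themselves imply fast mixing. If all turns had nearly the same length, the network would remember for many turns when the handovers are due. The random counters~\eqref{counts} are designed to prevent this.

\subsection{Main result}

\begin{thm}
\label{thm:mix}
Let $0<\eps\le1/4$. For $M\ge2$, every $\eps$-efficient $M$-state protocol has $\tmix\ge c\Lambda$. For $M\ge6$, the protocol of Section~\ref{sec4} has $\tmix\le C\Lambda$.
\end{thm}

\subsection{Upper bound using a spread-out return time}

\begin{prop}
\label{spread}
For the protocol of Section~\ref{sec4} started in $o_1$, there is a stopping time $\sigma$, with $X_\sigma=o_1$ whenever $\sigma<\infty$, such that
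\[
\PP_{o_1}\{\sigma\in du\}\ge\frac cD\,du
\]
on some interval of length $cD$ contained in $[0,CD]$.
\end{prop}

\begin{IEEEproof}
Wait until the process reaches $o_2$, and consider the first counting gap and the first contention gap after that. Suppose that $\C_1$ wins this contention gap, and that the event of Lemma~\ref{visit} occurs in the ensuing turn. Then let $\sigma$ be the time at which that turn has lasted~$U$. In all other cases put $\sigma=\infty$.

Condition on $\C_1$ winning, which has probability $1/K$. If $\sigma$ is finite, then
\[
\sigma=Z+\eta+\Gamma+U .
\]
Here $\eta$ is the holding time in $o_2$, which is exponential with rate $L_2$, and $\Gamma$ is the length of the counting gap. The term $Z$ consists of the time to reach $o_2$, the rest of the two busy periods of $\C_2$, and the contention gap. The variables $Z$ and $\eta$ are independent of each other, and of the counting gap and the ensuing turn. Moreover $\E Z\le CD$. Write $s=s_1$, and note that $s\ge8$ by~\eqref{sk}.

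\emph{Density of $U$.} Record the ticks of the counters of $\C_1$ during the counting gap, ignoring the truncation at~$m$. They trace an increasing lattice path in $\mathbb Z^L$ from the origin. At each point, the path is stopped with probability $p=1/(1+Lm)$. Let $F$ be the event that it has at most $Lm$ steps and that $\max_vW_v\le1$.

The countdown of node $v$ is driven by a Poisson clock of rate $m/s$, independent of the counters. Fix $u\in(1,s/2]$, and let $n_v$ be the number of rings of this clock in $[W_v,u]$. By Markov's inequality and independence,
\[
\PP\{W_v\le1\text{ and }n_v\le m-1\text{ for all }v\in\C_1\}\ge4^{-L}.
\]
On this event, the unstopped lattice path leaves the box $\prod_v[0,n_v]$ within $Lm$ steps. It is stopped exactly at its first point outside the box with probability at least $p(1-p)^{Lm}\ge p/e$. In that case one node has $N_v=n_v+1$, and all others have $N_w\le n_w$. So at time $u$ one node is in $\act_1$ and all other countdowns have finished, and $U$ occurs at rate $m/s$. Thus
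\begin{equation}
\label{densU}
\PP\{U\in du,\ F\}\ge\frac ms\,\frac pe\,4^{-L}\,du\ge\frac cs\,du
\end{equation}
on $(1,s/2]$. By Lemma~\ref{visit}, adding the requirement $\sigma<\infty$ changes only the constant.

\emph{The other terms.} Given the lattice path, $\Gamma$ is independent of the ensuing turn. If the path has $n\le Lm$ steps, then $\Gamma$ is a sum of $n+1$ exponential variables with rate $L\nu(1+Lm)$, and so has mean at most one. Hence $\Gamma\le2$ with conditional probability at least $1/2$, and $\eta+\Gamma$ has conditional density at least $e^{-3L}/2$ on $[2,3]$. Combining this with~\eqref{densU},
\[
\PP\{\eta+\Gamma+U\in du,\ \sigma<\infty\}\ge\frac cs\,du
\]
on $[4,s/2+2]$, an interval of length at least $s/4$.

By Markov's inequality, \eqref{sk} and the pigeonhole principle, $Z$ falls with probability at least $c$ in some interval of length $s/8$ within $[0,CD]$. Adding $Z$ leaves a density of at least $c/s$ on an interval of length $s/8$. Since $s$ and $D$ have the same order, this proves the claim.
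\end{IEEEproof}

We now apply Doeblin's minorization argument. By~\eqref{hit} there is a constant $C_2$ such that, from every state, $o_1$ is reached within time $C_2D$ with probability at least $1/2$.

Once $o_1$ is reached, run $\sigma$ a total of $n$ times in succession. For $n\ge3$, the $n$-fold convolution of a uniform density is continuous and positive in the interior of its support. So for a sufficiently large constant $n$, the sum of these $n$ times has density at least $c/D$ on an interval $[t_0-(C_2+1)D,\,t_0]$, where $t_0\le CD$.

From every state $x$ we thus obtain a stopping time at which the process is in $o_1$, and whose density is at least $c/D$ on $[t_0-D,t_0]$. By the strong Markov property,
\[
\PP_x\{X_{t_0}\in\cdot\}\ge\frac cD\int_0^D\PP_{o_1}\{X_u\in\cdot\}\,du .
\]
The measure on the right has mass $c$ and does not depend on~$x$. Total variation distances therefore contract by a factor $1-c$ in each period of length $t_0$. This gives $\tmix\le CD\le C\Lambda$.

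\subsection{Lower bound using the escape time}

Consider any $\eps$-efficient $M$-state protocol, and let $t=c\Lambda$ be as in Theorem~\ref{thm:lower}. Some state $x\in B$ satisfies $\PP_x\{\tau>t\}\ge9/10$. By~\eqref{piB},
\[
\PP_x\{X_u\in B\}-\pi(B)\ge\tfrac9{10}-\tfrac58>\tfrac14\quad\text{for all }u\le t.
\]
Hence $\tmix\ge t$, which completes the proof of Theorem~\ref{thm:mix}.

\begin{rem}
The set $B$ depends only on which nodes are active. Both bounds in Theorem~\ref{thm:mix} therefore also hold when the distance to equilibrium is measured on the activity vector alone.
\end{rem}

\section{Conclusion and extensions}
\label{sec6}

We have determined, up to constant factors, the best transition and mixing times of fair finite-state protocols on a fixed complete partite graph. The exponent $L-1$ found in~\cite{ZBL12} for equal components persists under any bounded amount of memory. In the model of Section~\ref{sec2}, $M$ states per node gain a factor of order $M^{(L-2)/2}$, until the order $1/\eps$ is reached.

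The lower bound uses the memory restriction only for the nodes of one largest component, and only while that component holds the medium. It is therefore unaffected if the other nodes have arbitrarily large finite memories, or if a central Markovian controller resets all nodes whenever the medium falls idle.

We have not optimized the dependence of the constants on $K$ and~$L$. We also leave open the corresponding trade-off on graphs such as grids, where a transition proceeds through many local handovers.

\appendix[Proof of Lemma~\ref{peak}]

The proof bounds the $L^1$ norm of the Fourier transform of $s\mapsto s\,e^{sQ}(x,y)$. We first show that oscillation at a given frequency damps the resolvent as much as a suitable killing rate does. We then integrate over dyadic frequency bands. The decomposition by loop erasure is classical~\cite[Ch.~9]{LL10}, and it is also the starting point of the reversible bound in~\cite{NPZ14}. In this appendix all constants are absolute, and the notation is independent of that in the main text.

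\subsection{Resolvent facts}

Replacing $Q$ by $Q-\delta I$ and letting $\delta\downarrow0$ at the end, we may assume that all row sums are strictly negative. Let $\xi$ be the killed process with transition matrices $P_s=e^{sQ}$. For $\re\zeta\ge0$, and for a nonnegative function $\phi$ on the states, viewed as a diagonal matrix, put
\[
R_\zeta:=(\zeta-Q)^{-1},\qquad R^\phi:=(\phi-Q)^{-1}.
\]
Let $\mu$ be the measure on paths from $x$ to $y$ defined by
\[
\int f\,d\mu=\int_0^\infty\E_x\big[f((\xi_u)_{u\le s});\,\xi_s=y\big]\,ds,
\]
and let $\ell_z$ be the time that a path spends in~$z$. The measure $\mu$ has mass $R_0(x,y)$, and the Feynman--Kac formula reads
\begin{equation}
\label{FK}
R^\phi(x,y)=\int e^{-\sum_z\phi(z)\ell_z}\,d\mu .
\end{equation}
For $\lambda>0$ write $g_\lambda(z):=R_\lambda(z,z)\le1/\lambda$. We use three standard facts.

(F1) Decomposing into excursions from $z$ gives
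\[
\frac1{R_\zeta(z,z)}=\zeta+b+\int(1-e^{-\zeta s})\,n(ds),
\]
with $b>0$ and $n$ a finite measure. So $1/R_\zeta(z,z)$ has positive real part, and $\lambda g_\lambda(z)$ is nondecreasing in~$\lambda$.

(F2) By the strong Markov property, the integral of $P_s(z,z)$ over any interval of length one is at most its integral over $[0,1]$. Hence $\int_0^1P_s(z,z)\,ds\ge g_1(z)/2$.

(F3) Adding killing at rate $1/g$ in the state $z$ changes $R=R_\zeta$, or $R=R^\phi$, into
\[
\tilde R(u,w)=R(u,w)-\frac{R(u,z)R(z,w)}{g+R(z,z)} .
\]
In particular, row $z$ and column $z$ are multiplied by $g/(g+R(z,z))$. Since $\tilde R_\lambda\ge0$, letting $g\downarrow0$ shows that
\[
R_\lambda(w,z)R_\lambda(z,w)\le g_\lambda(w)g_\lambda(z).
\]

\subsection{Oscillation acts as killing}

We claim that there is a constant $c_1\in(0,1]$ such that, for all states $x,y$,
\begin{equation}
\label{damp}
|R_{i\theta}(x,y)|\le R^\phi(x,y)
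\end{equation}
whenever $\lambda\le|\theta|\le2\lambda$ and $0\le\phi\le c_1\lambda^2g_\lambda$. By rescaling time we may take $\lambda=1$. Write $g=g_1\le1$.

Cramer's rule gives
\begin{equation}
\label{cramer}
R_\zeta(x,y)=\sum_\gamma F_\gamma(\zeta),\quad F_\gamma(\zeta)=q_\gamma\frac{\det(\zeta-Q^\gamma)}{\det(\zeta-Q)} .
\end{equation}
The sum runs over the self-avoiding paths $\gamma$ from $x$ to $y$ for which the product $q_\gamma$ of the rates along $\gamma$ is positive. The matrix $Q^\gamma$ is $Q$ with the states of $\gamma$ deleted, and empty products and determinants equal one. Deleting these states one at a time expresses the ratio in~\eqref{cramer} as a product of diagonal resolvent entries. So $F_\gamma$ is the Laplace transform of a nonnegative function $f_\gamma$.

Define
\[
k_{\gamma,z}(s):=\PP_z\{\xi_s=z,\ \xi\text{ visits }\gamma\text{ during }[0,s]\}
\]
and $k_\gamma:=\sum_zk_{\gamma,z}$. Then $k_{\gamma,z}(s)=P_s(z,z)-e^{sQ^\gamma}(z,z)$, where the last term is zero for $z\in\gamma$. By Jacobi's formula, the derivative of $\log F_\gamma(\zeta)$ with respect to $Q(z,z)$ is the Laplace transform of $k_{\gamma,z}$. Likewise, $-F_\gamma'/F_\gamma$ is the Laplace transform of $k_\gamma$. Differentiating~\eqref{cramer} and inverting the transforms gives
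\begin{gather}
\int_0^sP_u(x,z)P_{s-u}(z,y)\,du=\sum_\gamma(f_\gamma*k_{\gamma,z})(s),\label{occ}\\
(f_\gamma*k_\gamma)(s)=sf_\gamma(s).\label{sf}
\end{gather}
Integrating $F_\gamma'/F_\gamma$ from $1$ to $1+i\theta$ gives $|F_\gamma(1+i\theta)|=F_\gamma(1)e^{-\psi_\gamma}$, where
\[
\psi_\gamma=\int_0^\infty\frac{1-\cos\theta s}{s}\,e^{-s}k_\gamma(s)\,ds\ge c\int_0^2s\,k_\gamma(s)\,ds .
\]
The inequality holds because $s\le|\theta|s\le4<2\pi$ for $s\le2$.

The Markov property gives $k_{\gamma,z}(s)\ge k_{\gamma,z}(u)P_{s-u}(z,z)$ for $u\le s$. Integrate this over $0\le u\le s\le2$ and use (F2) to obtain
\[
\psi_\gamma\ge c\,b_\gamma,\qquad b_\gamma:=\sum_zg(z)\int_0^1k_{\gamma,z}(u)\,du .
\]
Now put
\[
d_\gamma:=\int_0^1e^{-s}\sum_zg(z)(f_\gamma*k_{\gamma,z})(s)\,ds .
\]
Clearly $d_\gamma\le F_\gamma(1)b_\gamma$. Also $d_\gamma\le F_\gamma(1)$, by~\eqref{sf} and $g\le1$. So there is a constant $c_2\in(0,1]$ with
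\[
F_\gamma(1)(1-e^{-\psi_\gamma})\ge c_2F_\gamma(1)\min\{1,b_\gamma\}\ge c_2d_\gamma .
\]
Sum over $\gamma$, and use~\eqref{occ} and $1-a\le e^{-a}$. This yields $|R_{1+i\theta}(x,y)|\le H(x,y)$ for all $x,y$, where
\[
H(x,y):=\int_0^\infty\!e^{-s}\,\E_x\Big[e^{-c_2\mathbf 1_{\{s\le1\}}\int_0^sg(\xi_u)du};\,\xi_s=y\Big]ds .
\]

The resolvent identity $R_{i\theta}=\sum_{n\ge1}R_{1+i\theta}^n$ now gives $|R_{i\theta}(x,y)|\le\sum_{n\ge1}H^n(x,y)$. To evaluate this sum, cut a path at the points of an independent unit-rate Poisson process on the real line. Let $S$ be the integral of $g(\xi_u)$ over the pieces of length at most one. Then
\[
\sum_{n\ge1}H^n(x,y)=\int\E\big[e^{-c_2S}\big]\,d\mu,
\]
where the expectation is over the Poisson points.

Fix a path of duration $s$. Let $J_j=[j/3,(j+1)/3)$, and let $v_j\le1/3$ be the integral of $g(\xi_u)$ over $J_j\cap[0,s]$. With probability $q=(1-e^{-1/3})^2$, both $J_{j-1}$ and $J_{j+1}$ contain a Poisson point, and then $v_j$ is counted in full in~$S$. These events are independent when $j$ ranges over one residue class modulo three. Choose a class that carries at least a third of $\sum_jv_j$. Taking the product over that class,
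\[
\E\big[e^{-c_2S}\big]\le\prod_j\big(1-q(1-e^{-c_2v_j})\big)\le e^{-\frac{qc_2}6\sum_zg(z)\ell_z}.
\]
By~\eqref{FK}, this proves~\eqref{damp} with $c_1=qc_2/6$.

\subsection{One frequency band}

Fix $\lambda>0$, and define
\begin{gather*}
\Theta_\lambda:=\{\theta:\lambda\le|\theta|\le2\lambda\},\qquad\phi:=\tfrac12c_1\lambda^2g_\lambda,\\
\Phi_\lambda:=\sum_w\phi(w)\ell_w .
\end{gather*}
Fix also a state $z$, and abbreviate $g=g_\lambda(z)$, $G=R^\phi(z,z)$ and $r(\zeta)=R_\zeta(z,z)$.

Add killing at rate $1/g$ in $z$. By (F3), every value $g_\lambda(w)$ decreases by at most a factor two. So~\eqref{damp} applies to the modified process with the same~$\phi$. Using it for the entries $(x,z)$ and $(z,y)$, we get for $\theta\in\Theta_\lambda$
\begin{multline}
\label{prod}
|R_{i\theta}(x,z)R_{i\theta}(z,y)|\\
\le\frac{|g+r(i\theta)|^2}{(g+G)^2}\,R^\phi(x,z)R^\phi(z,y).
\end{multline}

By (F1), the function $h=(1/r+1/G)^{-1}$ is bounded and analytic on the closed right half-plane. It has positive real part there, and $h(\lambda)\le g$. For $\theta\in\Theta_\lambda$, inequality~\eqref{damp} for the original process gives $|r(i\theta)|\le G$. Hence
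\[
\re h(i\theta)\ge\frac{1/G}{|1/r(i\theta)+1/G|^2}\ge\frac{|r(i\theta)|^2}{4G}.
\]
The Poisson integral formula then implies
\[
g\ge\frac1\pi\int_{\mathbb R}\frac{\lambda\re h(i\theta)}{\lambda^2+\theta^2}\,d\theta\ge\frac1{20\pi\lambda G}\int_{\Theta_\lambda}|r(i\theta)|^2\,d\theta .
\]
Therefore $\int_{\Theta_\lambda}|g+r(i\theta)|^2d\theta\le40\pi\lambda g(g+G)$. Moreover, (F3) and~\eqref{FK} give
\[
\frac{R^\phi(x,z)R^\phi(z,y)}{g+G}=\int e^{-\Phi_\lambda}\big(1-e^{-\ell_z/g}\big)\,d\mu .
\]
Insert both facts into~\eqref{prod}, and use $1-e^{-a}\le\sqrt a$:
\begin{multline*}
\int_{\Theta_\lambda}|R_{i\theta}(x,z)R_{i\theta}(z,y)|\,d\theta\\
\le40\pi\int e^{-\Phi_\lambda}\sqrt{\lambda^2g_\lambda(z)\ell_z}\;d\mu .
\end{multline*}
Summing over the at most $M$ states $z$, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{band}
\int_{\Theta_\lambda}\big|(R_{i\theta}^2)(x,y)\big|\,d\theta\le C\sqrt M\int\sqrt{\Phi_\lambda}\,e^{-\Phi_\lambda}\,d\mu .
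\end{equation}

\subsection{Summation over the bands}

By (F1), $\Phi_{2\lambda}\ge2\Phi_\lambda$ on every path. As $\lambda$ ranges over the integer powers of two, each interval $[2^j,2^{j+1})$ thus contains at most one of the values $\Phi_\lambda$. So the sum of $\sqrt{\Phi_\lambda}\,e^{-\Phi_\lambda}$ over these $\lambda$ is bounded by an absolute constant. Summing~\eqref{band} gives
\[
\int_{\mathbb R}\big|(R_{i\theta}^2)(x,y)\big|\,d\theta\le C\sqrt M\,R_0(x,y).
\]
Finally,
\[
(R_{i\theta}^2)(x,y)=\int_0^\infty e^{-i\theta s}\,sP_s(x,y)\,ds
\]
is the Fourier transform of a continuous integrable function. Fourier inversion gives $tP_t(x,y)\le C\sqrt M\,R_0(x,y)$, which is the statement of Lemma~\ref{peak}. \hfill$\blacksquare$

\end{document}
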